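# On the Cost Distributions That Maximize the Expected Number of Local Minima in the Multidimensional Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random Multidimensional Assignment Problem (MAP) with $d\ge3$ dimensions, $n\ge3$ elements per dimension and iid continuous costs, the expected number of local minima depends on the cost distribution. This paper asks which distributions make it largest and smallest. For 2-exchange neighborhoods the maximum is exactly $(n!)^{d-1}(1+d(n-1))^{-n/2}$. It is attained only by chi-squared costs with one degree of freedom, up to location and scale. For $p$-exchange neighborhoods with fixed $p\ge3$ and $n\to\infty$, the supremum is attained up to a factor $e^{o(n)}$ by gamma costs of shape $1/p$ if $d/n\to0$, and of shape $1/2$ if $d/n\to\infty$. For every $p$, the infimum lies between $(n!)^{d-2}d^{-n}$ and $dn$ times this quantity. For $p=2$, fixed $n$ and $d\to\infty$, its exact asymptotics are obtained.

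**Keywords:** Multidimensional Assignment Problem, Random Costs, Local Minima, Neighborhood Search, Extremal Distributions.

## 1 Introduction

The axial multidimensional assignment problem (MAP) extends the linear assignment problem from two index sets to $d$ of them. Given costs $c_{i_1\cdots i_d}$ with indices in $[n]=\{1,\dots,n\}$, it reads

$$\min_{\pi_1,\dots,\pi_{d-1}}\ \sum_{i=1}^n c_{i,\pi_1(i),\dots,\pi_{d-1}(i)},\tag{1}$$

where the $\pi_k$ are permutations of $[n]$. The problem is NP-hard for $d\ge3$ and is commonly treated by local search (Karapetyan and Gutin, 2011; Kammerdiner et al., 2021). The *$p$-exchange neighborhood* of a solution consists of the solutions obtained by permuting at most $p$ elements in one dimension. Let $M_p$ be the number of solutions that cost no more than any of these neighbors.

Grundel et al. (2007) studied $\mathbb E[M_p]$ for iid continuous costs. For $n=2$ they found $\mathbb E[M_2]=2^{d-1}/(d+1)$, whatever the distribution. For $n\ge3$ and normal costs they proved

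$$\frac{(n!)^{d-1}}{(d+1)^{n(n-1)/2}}\le\mathbb E[M_2]\le\frac{(n!)^{d-1}}{1+dn(n-1)/2},\tag{2}$$

together with analogous bounds for larger exchanges. We are not aware of a published improvement. Their experiments show that the distribution matters when $n\ge3$: uniform and exponential costs give more local minima than normal costs. They also suggest that (2) holds beyond the normal case.

This raises the question studied here. *How many local minima, and how few, can the choice of the cost distribution produce, and which distributions are extremal?* For $p=2$, $d\ge3$ and every continuous distribution we prove

$$\frac{(n!)^{d-2}}{d^{\,n-1}}\le\mathbb E[M_2]\le\frac{(n!)^{d-1}}{(1+d(n-1))^{n/2}}.\tag{3}$$

For $n\ge3$ the upper bound is attained exactly when the costs are squared standard normal variables, up to location and scale. The lower bound is best possible up to a factor $n$. For fixed $d\ge3$ and $p\ge2$, our results give, as $n\to\infty$,

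$$\sup_F\mathbb E[M_p]=(n!)^{d-2+1/p}\,(de^{p-1})^{-n/p}e^{o(n)},\qquad\inf_F\mathbb E[M_p]=(n!)^{d-2}d^{-n}e^{o(n)},\tag{4}$$

where $F$ ranges over continuous cost distributions.

Several of the ideas have precedents in other models. Manthey and van Rhijn (2024) bound the expected number of 2-optimal tours under uniform weights by conditioning on the costs of a given solution, which is also our first step. In the NK model of fitness landscapes, Nowak and Krug (2015) used gamma contributions of shape $1/2$ to compute an expected number of local optima exactly; see also Hwang et al. (2018). For that model, Limic and Pemantle (2004) studied a fat-tailed limit, in which a sum is governed by its most extreme term, and conjectured that it is extremal. Both kinds of distribution appear below. Our contribution is the comparison with all other continuous distributions in the MAP.

Section 2 describes local minima in terms of cycles. Section 3 solves the maximization problem for $p=2$, and Section 4 treats $p\ge3$. Section 5 deals with the infimum. Section 6 compares the bounds with published numerical data, and the last section lists what remains open.

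## 2 Local minima and improving cycles in MAP

Throughout, $d\ge3$, $2\le p\le n$, and the costs are iid with continuous c.d.f. $F$. Relabeling the elements of each dimension preserves the neighborhoods and the law of the costs. Hence

$$\mathbb E[M_p]=(n!)^{d-1}P_p(F),\tag{5}$$

where $P_p(F)$ is the probability that the diagonal solution $\{1\cdots1,\dots,n\cdots n\}$ is a $p$-exchange local minimum. Clearly $P_2\ge P_3\ge\dots\ge P_n$.

Put $x_i=c_{i\cdots i}$. For $i\ne j$ and $a\in[d]$, let $y^a_{ij}$ be the cost whose index is $j$ in position $a$ and $i$ in all other positions. Since $d\ge3$, these $n+dn(n-1)$ costs are distinct entries of the array, so they are independent.

By a *$k$-cycle* we mean a directed cycle $C$ on $k\ge2$ distinct vertices of $[n]$. Write $x(C)$ for the sum of $x_i$ over its vertices and $y^a(C)$ for the sum of $y^a_{ij}$ over its arcs. Call $C$ *improving in dimension $a$* if $y^a(C)<x(C)$.

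**Proposition 1** *The diagonal solution is a $p$-exchange local minimum if and only if no cycle of length at most $p$ is improving in any dimension.*

**Proof:** Permuting elements in dimension $a$ changes the cost by the sum of $y^a(C)-x(C)$ over the nontrivial cycles of the permutation. Each of these cycles defines a neighbor by itself. □

With $(n)_k=n(n-1)\cdots(n-k+1)$, there are $(n)_k/k$ cycles of length $k$, and each vertex lies on $(n-1)_{k-1}$ of them. Let $G_k$ be the $k$-fold convolution of $F$, and let $\bar G_k=1-G_k$. Since $G_k$ is continuous,

$$\bar G_k(x_1+\dots+x_k)\ \text{ is uniformly distributed on }(0,1).\tag{6}$$

We write $\mathrm{Gam}(\alpha)$ for the distribution with density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$, $t>0$. Thus $\mathrm{Gam}(1/2)$ is the law of $Z^2/2$ for a standard normal $Z$.

Two known inequalities will be needed.

**Proposition 2** *Let $f_1,\dots,f_m$ be bounded nonnegative functions of finitely many independent real random variables.*

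*(i) (Harris, 1960) If all $f_j$ are nondecreasing in every variable, or all are nonincreasing, then $\mathbb E\prod f_j\ge\prod\mathbb Ef_j$. In particular, an increasing and a decreasing event are nonpositively correlated.*

*(ii) (Finner, 1992) If each variable is an argument of exactly $r$ of the functions, then $\mathbb E\prod f_j\le\prod(\mathbb Ef_j^r)^{1/r}$.*

## 3 Largest expected number of 2-exchange local minima

Distinct 2-cycles have no arcs in common. Conditioning on $x=(x_1,\dots,x_n)$ therefore gives

$$P_2(F)=\mathbb E\prod_{i<j}\bar G_2(x_i+x_j)^d.\tag{7}$$

**Theorem 1** *In an MAP with $d\ge3$ and iid continuous costs,*

$$\mathbb E[M_2]\le\frac{(n!)^{d-1}}{(1+d(n-1))^{n/2}}.\tag{8}$$

*For $n\ge3$, equality holds if and only if the costs are distributed as $\mu+\sigma Z^2$, where $Z$ is standard normal, $\mu\in\mathbb R$ and $\sigma>0$.*

**Proof:** The inequality is an instance of Proposition 2(ii). We give a direct argument that also yields the equality case. Put $\Lambda=1+d(n-1)$ and

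$$\kappa(s,t)=\Lambda\,\bar G_2(s+t)^{\Lambda-1},\qquad\kappa_1(s)=\int\kappa(s,t)\,dF(t).$$

By (6), $\kappa(x_1,x_2)$ and $\kappa_1(x_1)$ are almost surely positive and have mean 1. By (7),

$$P_2(F)=\Lambda^{-n/2}\,\mathbb E\prod_{i<j}\kappa(x_i,x_j)^{1/(n-1)}.$$

Define

$$\rho_0=\prod_{i=1}^n\kappa_1(x_i),\qquad\rho_i=\kappa_1(x_i)^{2-n}\prod_{j\ne i}\kappa(x_i,x_j),\quad i\in[n].$$

Each of these variables has mean 1. For $\rho_i$, this follows by integrating first over the $x_j$ with $j\ne i$. The weighted arithmetic-geometric mean inequality gives

$$\prod_{i<j}\kappa(x_i,x_j)^{\frac1{n-1}}=\rho_0^{\frac{n-2}{2n-2}}\prod_{i=1}^n\rho_i^{\frac1{2n-2}}\le\frac{(n-2)\rho_0+\rho_1+\dots+\rho_n}{2n-2}.$$

Taking expectations proves (8).

If $F=\mathrm{Gam}(1/2)$, then $\bar G_2(t)=e^{-t}$ for $t\ge0$, and (7) equals $(\mathbb Ee^{-d(n-1)x_1})^n=\Lambda^{-n/2}$. Changes of location and scale do not affect local minima, so the stated distributions give equality.

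Conversely, suppose that equality holds and $n\ge3$. Then $\rho_1=\rho_0$ almost surely. Integrating over $x_3,\dots,x_n$ gives $\kappa(x_1,x_2)=\kappa_1(x_1)\kappa_1(x_2)$ almost surely. Taking logarithms, we obtain a function $\psi$ such that

$$-\log\bar G_2(x_1+x_2)=s_1+s_2\ \text{ a.s.},\qquad s_i=\psi(x_i).$$

By (6), the left side is exponential with mean 1. The characteristic function of $s_1$ is thus a continuous square root of $(1-\mathrm it)^{-1}$ that equals 1 at the origin. Hence $s_1\sim\mathrm{Gam}(1/2)$.

Let $H(t)=G_2^{-1}(1-e^{-t})$, where $G_2^{-1}$ is the quantile function. Then $H$ is nondecreasing and $x_1+x_2=H(s_1+s_2)$ almost surely. Fixing a typical value of $x_2$, we see by Fubini's theorem that $x_1=h(s_1)$ almost surely, for some nondecreasing function $h$ on $(0,\infty)$. The gamma density is positive, so

$$h(s)+h(t)=H(s+t)\quad\text{for Lebesgue-almost all }s,t>0.$$

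Both functions are locally integrable. Applying $\partial_s-\partial_t$ in the sense of distributions gives $h'(s)=h'(t)$, so $h'$ is constant. Thus $x_1$ is almost surely an affine function of $s_1$. The slope is positive because $h$ is nondecreasing and $F$ is continuous. □

**Remark 1.1** For $n=2$, the right side of (8) is $2^{d-1}/(d+1)$. Chi-squared costs therefore extend the closed-form expression of Grundel et al. (2007) to all $n$.

## 4 Higher-order neighborhoods ($p\ge3$)

Longer cycles share arcs, so there is no product formula like (7). We first estimate $P_p$ from below for gamma costs. We then show that in two regimes no distribution gives substantially more.

### 4.1 Gamma distributed costs

Let $S_\alpha\sim\mathrm{Gam}(\alpha)$ and $\ell_\alpha(t)=-\log\mathbb P[S_\alpha>t]$.

**Proposition 3** *Let $2\le k\le p$ and $\Lambda=1+d(n-1)_{k-1}$. Then*

$$P_p(\mathrm{Gam}(1/k))\ge\Lambda^{-n/k}\exp\Big(-d\sum_{2\le j\le p,\ j\ne k}\frac{n^j}{j}\,b_{j/k}\,\Lambda^{-j/k}\Big),\tag{9}$$

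*where $b_\alpha=1+1/\alpha$ for $\alpha<1$, and $b_\alpha=4^\alpha/2$ for $\alpha>1$.*

**Proof:** Given $x$, the events that the individual cycles are not improving are increasing in the $y^a_{ij}$. By Proposition 2(i),

$$P_p\ge\mathbb E\exp\Big(-d\sum_{2\le|C|\le p}\ell_{|C|/k}(x(C))\Big).$$

Since $\ell_1(t)=t$, the $k$-cycles contribute the factor $\exp(-(\Lambda-1)\sum_ix_i)$. Multiplying the density of $x$ by this factor gives $\Lambda^{-n/k}$ times the density of $x/\Lambda$. Jensen's inequality now yields

$$P_p\ge\Lambda^{-n/k}\exp\Big(-d\sum_{2\le j\le p,\ j\ne k}\frac{(n)_j}j\,\mathbb E\,\ell_{j/k}(S_{j/k}/\Lambda)\Big).$$

It remains to check that $\mathbb E\,\ell_\alpha(S_\alpha/\Lambda)\le b_\alpha\Lambda^{-\alpha}$. We have

$$\ell_\alpha'(t)=t^{\alpha-1}\Big/\int_0^\infty(t+s)^{\alpha-1}e^{-s}\,ds.$$

If $\alpha<1$, convexity shows that the integral is at least $(t+1)^{\alpha-1}$. Hence $\ell_\alpha'(t)\le1+t^{\alpha-1}$ and $\ell_\alpha(t)\le t+t^\alpha/\alpha$. The claim follows because $\mathbb ES_\alpha\le1$ and $\mathbb ES_\alpha^\alpha\le1$.

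If $\alpha>1$, the integral is at least $\Gamma(\alpha)$, so $\ell_\alpha(t)\le t^\alpha/\Gamma(\alpha+1)$. By the duplication formula,

$$\frac{\mathbb ES_\alpha^\alpha}{\Gamma(\alpha+1)}=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)\Gamma(\alpha+1)}=\frac{4^\alpha}{2}\cdot\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)}\le\frac{4^\alpha}2.\qquad\square$$

### 4.2 MAP with $d\le n$

An upper bound valid for every $F$ must allow for heavy left tails, where a single low cost makes many cycles improving at once. We avoid this dependence by discarding all costs above a low quantile. The remaining arcs form a sparse random digraph whose law does not depend on $F$.

**Theorem 2** *Fix $p\ge3$. There are constants $K$ and $n_0$, depending only on $p$, such that for $n\ge n_0$ and $3\le d\le n$, every continuous $F$ satisfies*

$$\mathbb E[M_p]\le(n!)^{d-1}(dn^{p-1})^{-n/p}\exp\big(Kn^{1-1/p^2}\log n\big),\tag{10}$$

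*while $F=\mathrm{Gam}(1/p)$ satisfies*

$$\mathbb E[M_p]\ge(n!)^{d-1}(dn^{p-1})^{-n/p}\exp\big(-Kn(d/n)^{1/p}\big).\tag{11}$$

*In particular, if $d/n\to0$, gamma costs of shape $1/p$ attain the supremum of $\mathbb E[M_p]$ up to a factor $e^{o(n)}$.*

**Proof:** All implied constants depend only on $p$, and $n$ is large.

For (11), take $k=p$ in Proposition 3. Then $\Lambda\le dn^{p-1}$ and $\Lambda=\Theta(dn^{p-1})$. The term of the exponent in (9) with index $j\le p-1$ has size $O(d(n/d)^{j/p})=O(n(d/n)^{1/p})$, as required.

For (10), put $m=\lceil n^{1-1/p^2}\rceil$ and define $q$ by

$$d\,q^p\,(m)_p/p=2n\log n.\tag{12}$$

Then $nq=\Theta\big(n^{1/p^2}(n\log n/d)^{1/p}\big)$, so $1/n\le q<1$. Choose $t$ with $F(t)=q$, and call a cost *cheap* if it is at most $t$.

*Step 1: a conditional bound.* Fix $x$ and a dimension $a$. All probabilities in this step are conditional on $x$. For a $p$-cycle $C$, let $B_C$ be the event that $C$ is improving in dimension $a$ and that $y^a_{ij}$ is cheap on every arc of $C$. This is a decreasing event, determined by the arcs of $C$.

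Suppose a $p$-cycle $C'\ne C$ shares exactly $r\ge1$ arcs with $C$. These arcs form disjoint paths, which cover at least $r+1$ vertices. Given $C$ and $r$, there are therefore $O(n^{p-r-1})$ choices of $C'$. The other $p-r$ arcs of $C'$ must be cheap for $B_{C'}$ to occur, so $\mathbb P[B_C\cap B_{C'}]\le q^{p-r}\mathbb P[B_C]$. Summing over the cycles $C'\ne C$ that share an arc with $C$ gives

$$\sum_{C'}\mathbb P[B_C\cap B_{C'}]\le\varepsilon\,\mathbb P[B_C],\qquad\varepsilon=O\big((nq)^{p-1}/n\big)=O\big(n^{-1/p^2}\log n\big).$$

Here $\varepsilon$ does not depend on $x$ or $F$, and we may assume $\varepsilon\le1/2$.

We now follow the proof of Janson's inequality given by Boppana and Spencer (1989); see also Riordan and Warnke (2015). Order the $p$-cycles. Let $D_1$ be the event that $B_{C'}$ fails for all earlier cycles sharing an arc with $C$. Let $D_2$ be the corresponding event for the other earlier cycles. Then $B_C$ is independent of $D_2$, the event $B_C\setminus D_1$ is decreasing, and $D_2$ is increasing. By Proposition 2(i),

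$$\mathbb P[B_C\mid D_1\cap D_2]\ge\mathbb P[B_C\cap D_1\mid D_2]\ge\mathbb P[B_C]-\mathbb P[B_C\setminus D_1]\ge(1-\varepsilon)\mathbb P[B_C].$$

We multiply the complementary probabilities over all cycles, and then over the $d$ independent dimensions. Writing $A$ for the event that the diagonal is a local minimum, we obtain

$$\mathbb P[A\mid x]\le\exp\Big(-(1-\varepsilon)\,d\sum_{|C|=p}\mathbb P[B_C\mid x]\Big).\tag{13}$$

*Step 2: many expensive diagonal costs.* Let $I=\{i:x_i\le t\}$. A cycle that avoids $I$ is improving as soon as all its arcs are cheap, so $\mathbb P[B_C\mid x]=q^p$ for such a cycle. If $|I|\le n-m$, there are at least $(m)_p/p$ of these cycles. By (12), (13) and $d\le n$,

$$\mathbb P[A,\ |I|\le n-m]\le n^{-n}\le(dn^{p-1})^{-n/p}.\tag{14}$$

*Step 3: few expensive diagonal costs.* Fix $J\subseteq[n]$ with $s=|J|>n-m$. The event $I=J$ has probability at most $q^s$. Given this event, the $x_i$ with $i\in J$ are iid with the continuous c.d.f. $F^\circ=\min(F/q,1)$. Let $G^\circ$ be the $p$-fold convolution of $F^\circ$. For a $p$-cycle inside $J$,

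$$\mathbb P[B_C\mid x]=q^p\,G^\circ(x(C)),$$

and $G^\circ(x(C))$ is uniform on $(0,1)$.

Keep only these cycles in (13). Each vertex of $J$ lies on $R=(s-1)_{p-1}$ of them, and there are $sR/p$ in total. With $\lambda=(1-\varepsilon)dq^p$, Proposition 2(ii) gives

$$\mathbb P[A,\ I=J]\le q^s\Big(\int_0^1e^{-\lambda Ru}\,du\Big)^{s/p}\le q^s(\lambda R)^{-s/p}=\big((1-\varepsilon)dR\big)^{-s/p}.$$

Now $(1-\varepsilon)dR\ge dn^{p-1}e^{-O(\varepsilon+m/n)}$ and $(dn^{p-1})^{(n-s)/p}\le n^m$. There are at most $(n+1)^m$ sets $J$. Hence

$$\mathbb P[A,\ |I|>n-m]\le(dn^{p-1})^{-n/p}\exp\big(O(m\log n+n\varepsilon)\big).$$

Together with (14) and (5), this proves (10). □

**Remark 2.1** The proof of (10) uses only cycles of length exactly $p$. Theorem 2 therefore also holds for the number $M_p^*\ge M_p$ of local minima under exchanges of exactly $p$ elements, which was considered by Grundel et al. (2007).

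### 4.3 MAP with $d$ much larger than $n$

The bound (8) applies to every $M_p$, since $M_p\le M_2$. When $d$ is much larger than $n$, it is nearly attained even for the largest neighborhoods.

**Theorem 3** *Let $d\ge32n$ and $2\le p\le n$. If the costs are chi-squared with one degree of freedom, then*

$$\exp\big(-8\sqrt{n^3/d}\,\big)\le\frac{(1+d(n-1))^{n/2}}{(n!)^{d-1}}\,\mathbb E[M_p]\le1.$$

*These costs thus attain the supremum of $\mathbb E[M_p]$ over continuous $F$ up to a factor $e^{o(n)}$ if $d/n\to\infty$, and up to a factor $1+o(1)$ if $d/n^3\to\infty$.*

**Proof:** The upper bound follows from Theorem 1. For the lower bound, take $k=2$ in Proposition 3, so that $\Lambda\ge dn/2$. With $\theta=\sqrt{8n/d}\le1/2$, the absolute value of the exponent in (9) is at most

$$\frac d6\sum_{j\ge3}\theta^j\le\frac d3\,\theta^3\le8\sqrt{n^3/d}.\qquad\square$$

## 5 Smallest expected number of local minima

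### 5.1 Bounds for all problem sizes

A symmetry argument gives a lower bound that does not depend on $p$. Costs with a very heavy left tail come close to it.

**Theorem 4** *In an MAP with $d\ge3$, $2\le p\le n$ and iid continuous costs,*

$$\mathbb E[M_p]\ge\frac{(n!)^{d-2}}{d^{\,n}},\qquad\mathbb E[M_2]\ge\frac{(n!)^{d-2}}{d^{\,n-1}}.\tag{15}$$

*If the costs are distributed as $-V^{-\gamma}$, with $V$ uniform on $(0,1)$, then for every $p$*

$$\lim_{\gamma\to\infty}\mathbb E[M_p]=\frac{(n!)^{d-1}}{\prod_{k=1}^{n-1}(1+dk)}.\tag{16}$$

*Consequently, the two bounds in (15) are best possible up to factors $dn$ and $n$, respectively.*

**Proof:** Identify the dimensions with $\mathbb Z_d$. Take iid variables $w^a_{ij}$ with c.d.f. $F$, for all $i,j\in[n]$ and $a\in\mathbb Z_d$. A *colored permutation* is a permutation $\pi$ of $[n]$ together with colors $a_1,\dots,a_n\in\mathbb Z_d$. Its cost is $\sum_iw^{a_i}_{i\pi(i)}$. Almost surely, no two such costs coincide.

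Permuting the columns and shifting the colors within each row preserves the law of $w$. These operations act transitively on the $d^nn!$ colored permutations. The identity with all colors 0 is therefore the cheapest with probability $1/(d^nn!)$. Put $x_i=w^0_{ii}$ and $y^a_{ij}=w^a_{ij}$. On this event no cycle is improving, so $P_p(F)\ge1/(d^nn!)$.

For $p=2$, keep only the $d^{n-1}n!$ colored permutations whose colors sum to 0. Column permutations and row shifts with zero sum act transitively on them. The identity with all colors 0 is thus the cheapest of them with probability $1/(d^{n-1}n!)$. This time put $x_i=w^0_{ii}$ and, for $i<j$, put $y^a_{ij}=w^a_{ij}$ and $y^a_{ji}=w^{-a}_{ji}$. These variables are again iid. An improving 2-cycle would give a cheaper colored permutation with color sum 0. Hence $P_2(F)\ge1/(d^{n-1}n!)$, and (15) follows from (5).

For (16), write $x_i=-V_i^{-\gamma}$ and $y^a_{ij}=-(V^a_{ij})^{-\gamma}$, and fix distinct values of the uniform variables. For large $\gamma$, a cycle is improving exactly when the smallest $V$ among its vertices and arcs belongs to an arc. In particular, no 2-cycle is improving exactly when

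$$\min(V_i,V_j)<V^a_{ij}\quad\text{for all }i\ne j\text{ and all }a.\tag{17}$$

Condition (17) also excludes improving cycles of every other length. By bounded convergence, $P_p$ tends to the probability $\beta_n$ of (17).

Condition (17) requires the smallest of all $n+dn(n-1)$ variables to be some $V_i$, which has probability $1/(1+d(n-1))$. In that case every inequality involving $i$ holds, and the remaining variables are in uniformly random order. Thus $\beta_n=\beta_{n-1}/(1+d(n-1))$ with $\beta_1=1$, which proves (16).

The last assertion follows from $\prod_{k=1}^{n-1}(1+dk)\ge d^{n-1}(n-1)!$. □

**Remark 4.1** Theorems 1 and 4 give (3). Together with Theorem 2 and Stirling's formula, they give (4).

**Remark 4.2** The bounds (2) hold for every continuous distribution, as the experiments of Grundel et al. (2007) suggested. For the upper bound, apply Bernoulli's inequality to (8). For the lower bound, note that $d^{n-1}n!\le(d+1)^{n(n-1)/2}$ for $n\ge3$. This follows by induction from $6d^2\le(d+1)^3$ and $d(n+1)\le(d+1)^n$.

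**Remark 4.3** An $n$-exchange local minimum solves a linear assignment problem in each dimension. Using just one dimension gives $P_n(F)\le1/n!$. Hence $(n!)^{d-2}d^{-n}\le\mathbb E[M_n]\le(n!)^{d-2}$ for every continuous $F$.

### 5.2 Fixed $n$ and large $d$

When $p=2$ and only the number of dimensions grows, the remaining factor $n$ can be removed. The value (16) is then asymptotically the least possible.

**Theorem 5** *For fixed $n\ge3$ and $d\to\infty$, the infimum over continuous cost distributions satisfies*

$$\inf_F\mathbb E[M_2]=(1+o(1))\,\frac{(n!)^{d-1}}{(n-1)!\,d^{\,n-1}}.$$

**Proof:** The upper estimate follows from (16). For the lower estimate, define on $(0,1)^2$

$$Q(u,v)=\bar G_2\big(F^{-1}(u)+F^{-1}(v)\big),\qquad f=Q^d.$$

The function $Q$ is symmetric and nonincreasing in each argument. By (6), its values are uniformly distributed under Lebesgue measure. By (7), $P_2(F)=\int\prod_{i<j}f(u_i,u_j)\,du$.

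Put $\delta=d^{-3/5}$, $\eta=1/\log d$ and $\varepsilon=(d+1)\delta^2$. All three tend to zero.

If $f(\delta,\delta)\ge\eta$, integration over $(0,\delta)^n$ gives $P_2(F)\ge\delta^n\eta^{n(n-1)/2}$. Since $3n/5<n-1$, this exceeds $d^{1-n}$ for large $d$, and we are done.

Suppose then that $f(\delta,\delta)<\eta$. For $0<u\le\delta$, let

$$g(u)=\int_\delta^1f(u,v)\,dv,\qquad W(u)=2(d+1)\int_0^ug(s)\,ds.$$

By monotonicity, a point $(s,t)$ with $s\le t$ and $Q(s,t)>Q(u,\delta)$ has $t<\delta$ or $s<u$. We integrate $f$ over the set $\{Q>Q(u,\delta)\}$, using the uniform distribution of $Q$. This gives

$$\frac{1-Q(u,\delta)^{d+1}}{d+1}\le\delta^2+\frac{W(u)}{d+1},$$

and therefore

$$f(u,\delta)\ge1-\varepsilon-W(u).\tag{18}$$

In particular, $W(\delta)\ge1-\varepsilon-\eta$.

Restrict the integral for $P_2(F)$ to the region $u_1<\dots<u_{n-1}<\delta<u_n$ and its $n!$ images under permutations of the coordinates. In this region $f(u_i,u_j)\ge f(u_i,\delta)$ for $i<j<n$. Proposition 2(i), applied to a uniform variable on $(\delta,1)$, gives

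$$\int_\delta^1\prod_{i<n}f(u_i,v)\,dv\ge(1-\delta)^{2-n}\prod_{i<n}g(u_i)\ge\prod_{i<n}g(u_i).$$

We apply (18) and substitute $z_i=1-\varepsilon-W(u_i)$ to obtain

$$P_2(F)\ge\frac{n!}{(2d+2)^{n-1}}\int_{1-\varepsilon>z_1>\dots>z_{n-1}>\eta}\ \prod_{i=1}^{n-1}z_i^{\,n-1-i}\,dz.$$

The last integral does not depend on $F$. As $d\to\infty$, it tends to

$$\prod_{k=1}^{n-1}\frac2{k(k+1)}=\frac{2^{n-1}}{(n-1)!\,n!}.$$

Thus $P_2(F)\ge(1-o(1))/\big((n-1)!\,d^{n-1}\big)$ uniformly in $F$. □

## 6 Comparison with numerical results

Table 1 compares (2) and (3) with the sample averages reported by Grundel et al. (2007) for $d=4$. No new simulations were performed. At these sizes, the averages for exponential costs lie within 4% of the largest value that any continuous distribution can produce.

| $n$ | Lower (2) | Lower (3) | Normal | Uniform | Exponential | Upper (3) | Upper (2) |
|---|---|---|---|---|---|---|---|
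| 4 | 0.885 | 9 | 62.2 | 77.8 | 80.6 | 81.8 | 553 |
| 5 | 0.177 | 56.3 | 939 | 1355 | 1400 | 1450 | 4.21E+4 |
| 6 | 0.0122 | 506 | 2.36E+4 | 3.62E+4 | 3.91E+4 | 4.03E+4 | 6.12E+6 |

Table 1: Bounds on $\mathbb E[M_2]$ and published sample averages for $d=4$

A few of their averages for other sizes slightly exceed (8). For instance, at $n=d=3$ they report 2.06 for exponential costs, against the bound 1.94. This is consistent with their sample of 100 instances and their reported standard deviation of 40%.

## 7 Conclusions

For $d\ge3$, $n\ge3$ and iid continuous costs, the chi-squared distribution with one degree of freedom is the unique maximizer of the expected number of 2-exchange local minima, up to location and scale. For fixed $p\ge3$ and large $n$, gamma costs come within a factor $e^{o(n)}$ of the supremum, with shape $1/p$ when $d/n\to0$ and shape $1/2$ when $d/n\to\infty$. Very heavy left tails come within a factor $dn$ of the infimum for every neighborhood size. In that limit, enlarging the neighborhood removes no local minima.

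Two questions remain open. First, we have not proved that (16) is the exact infimum for finite $n$ and $d$; Theorem 5 shows this only asymptotically in $d$, and only for $p=2$. Second, for $p\ge3$ and $d$ proportional to $n$, we have not determined the supremum to within a factor $e^{o(n)}$.
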